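# Greedy Clamping Is Near-Optimal for Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which variables to clamp in order to tighten a bound on a binary pairwise model with $n$ variables. We prove that looking one clamp ahead competes with the best adaptive strategy, for every graph and all potentials. For the linear programming relaxation, $k$ greedy clamps per branch achieve $1-1/e$ of the improvement from the best $k$ variables. Strong branching achieves $1-\epsilon$ of the improvement from any tree with $L$ leaves within $nL^{2\log(1/\epsilon)}$ steps. For the tree-reweighted (TRW) bound on the log-partition function, plain greedy selection can lose a factor of order $n$. We repair it by slightly shrinking the tree weights during selection. Then $nL^{c(\epsilon)}$ steps achieve $1-\epsilon$ of the best improvement, up to an additive $\epsilon n$. Under the Gap Exponential Time Hypothesis, no algorithm with polynomial overhead can remove the factor $1-\epsilon$, reduce the additive term to $n^{1-\gamma}$, or handle three labels.

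## 1 INTRODUCTION

The partition function and the best configuration of a Markov random field are both hard to compute, so much of inference relies on bounds. The tree-reweighted approximation (TRW, Wainwright et al., 2005) bounds the log-partition function from above. Its zero-temperature limit is the linear programming (LP) relaxation over the local polytope, which bounds the best score.

Either bound may be refined by *clamping*: fix a variable to each of its values, bound the sub-models, and combine the results. Following work of Weller and Jebara (2014) on the Bethe approximation, Weller and Domke (2016) proved that clamping never worsens TRW or mean field. The cost grows exponentially with the number of clamps, so the choice of variables matters. Weller and Domke measured their heuristics against greedy selection, which tries every variable and keeps the best. They asked how this compares with the best sequence of clamps, and found it only slightly worse in experiments with three clamps.

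In integer programming, greedy selection is called *strong branching*. Dey et al. (2024) observed that its trees are close to the smallest possible, constructed programs on which they are exponentially larger, and asked for which classes of programs they stay close.

We address both questions for binary pairwise models. Our benchmark is an arbitrary *clamping tree* $\Pi$ with $L$ leaves, which may use different variables in different branches. Its *gain* $g(\Pi)$ is the amount by which it lowers the bound. Our results are as follows.

- **LP relaxation (Theorem 6).** Greedy selection in each branch is a $(1-1/e)$-approximation to the best set of variables. Strong branching with the ratio score attains $1-\epsilon$ of the gain of $\Pi$ within $nL^{2\log(1/\epsilon)}$ splits. This covers quadratic binary optimization, Max-Cut, Max-2-SAT and vertex cover, with arbitrary weights.
- **TRW (Theorem 8).** After a small change to the tree weights used for selection, $nL^{c(\epsilon)}$ splits give a tree $\Gamma$ with $g(\Gamma)\ge(1-\epsilon)g(\Pi)-\epsilon n$. The exponent depends only on $\epsilon$. The result also holds when tree weights are reoptimized at every leaf.
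- **Limits (§6).** Without this change, $t$ greedy clamps may gain $O(t)$ while two clamps gain $\Omega(n)$. Both losses in the TRW guarantee, and the restriction to two labels, are necessary under a standard complexity hypothesis.

The main step is to combine the solutions for single clamps into a solution for many clamps, at a cost comparable to the sum of their costs. A tree can then have large gain only if some single clamp already makes proportionate progress.

### 1.1 Related Work

Heuristics for choosing variables were developed by Eaton and Ghahramani (2009), in the two papers above, and by Baqué et al. (2017). Krause and Guestrin (2005) obtained a $1-1/e$ guarantee for a different objective, information gain. Our analysis by depth uses the greedy recursion of Nemhauser et al. (1978).

For unweighted vertex cover, Dey et al. (2024) bounded the strong branching tree by $2^{2\,\mathrm{gap}+2}+O(n)$ nodes, where gap is the additive integrality gap; see also Iwata et al. (2016). Such bounds do not compare with the smallest tree for the instance. For general integer programs, small trees are hard to find (Gläser and Pfetsch, 2024), and score-based rules can be exponentially suboptimal (Cheng and Basu, 2026). Exhaustive search in the manner of Beame and Pitassi (1996) takes time $n^{O(\log L)}$. We know of no earlier polynomial-overhead guarantee against the best tree for the models considered here.

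The ratio score comes from Kullmann (2009) and Le Bodic and Nemhauser (2017). The latter analyzed it in an abstract model in which the effects of branching are assumed to add. We prove a one-sided form of that assumption. Splitting the leaf with the worst bound is standard (see Benadè and Hooker, 2020).

Our LP argument builds on roof duality (Hammer et al., 1984), and the factor 2 in Lemma 5 reflects its bisubmodularity (Kolmogorov, 2012). Rounding with random thresholds and a random order is familiar from Călinescu et al. (2000). We use the oriented form of the TRW entropy from Globerson and Jaakkola (2007). Alekhnovich and Razborov (2008) introduced the use of parameterized hardness to rule out finding small search trees.

## 2 PRELIMINARIES AND NOTATION

A binary pairwise model has a graph $(V,E)$, with $|V|=n$ and $E\neq\emptyset$, and a score
$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j),\qquad x\in\{0,1\}^V .$$
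Its log-partition function is $A=\log\sum_xe^{\theta(x)}$. Logarithms are natural, $\bar a=1-a$, and $u^+=\max(u,0)$. We write $H$ for entropy, $h$ for the binary entropy function, and $I$ for mutual information.

The *local polytope* $\mathbb L$ consists of all families of distributions $\mu=(\mu_i,\mu_{ij})$ in which $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. A *partial assignment* $z$ sets $|z|$ variables and leaves the others *free*. Let $\mathbb L(z)$ be the face on which $\mu_i(z_i)=1$ for each variable that $z$ sets.

**LP relaxation.** Define $M(z)=\max_{\mu\in\mathbb L(z)}\theta\cdot\mu$. For this bound we allow hard constraints $\theta_{ij}(a,b)=-\infty$, with $0\cdot\infty=0$, provided some configuration has finite score. For vertex cover, $M$ is the usual edge relaxation, up to sign.

**TRW.** Let $\mathcal R$ be a nonempty compact convex set of edge appearance vectors of distributions over forests. Define
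$$F_\rho(\mu)=\theta\cdot\mu+\sum_iH(\mu_i)-\sum_{ij}\rho_{ij}I(\mu_{ij}),\qquad \tilde A(z)=\min_{\rho\in\mathcal R}\max_{\mu\in\mathbb L(z)}F_\rho(\mu).$$
A single point $\mathcal R$ means fixed tree weights. The whole forest polytope means that the weights are reoptimized after every clamp.

Restricting to $\mathbb L(z)$ is the same as passing to the *clamped model* on the free variables. Edges to set variables are absorbed into singleton potentials and deleted from the forests.

### 2.1 Clamping Trees and Their Gains

A *clamping tree* has the empty assignment $\emptyset$ at its root. Each internal node $z$ is *split* on a free variable $i$ and has children $(z,x_i=a)$. For a tree $\Pi$, put
$$M(\Pi)=\max_{\text{leaves }\ell}M(\ell),\qquad \tilde A(\Pi)=\log\sum_{\text{leaves }\ell}e^{\tilde A(\ell)}.$$
The *gains* of $\Pi$ are $g_M(\Pi)=M(\emptyset)-M(\Pi)$ and $g(\Pi)=\tilde A(\emptyset)-\tilde A(\Pi)$.

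The inequality of Weller and Domke is
$$e^{\tilde A(z,x_i=0)}+e^{\tilde A(z,x_i=1)}\le e^{\tilde A(z)}. \tag{1}$$
We recover it in the present generality in §5.1. Hence $g$ never decreases as a tree grows. It reaches its maximum, $\tilde A(\emptyset)-A$, when every variable is clamped.

On $\mathbb L(z)$, the TRW entropy lies between zero and the logarithm of the number of completions of $z$. Summing over leaves gives
$$M(\Pi)\le\tilde A(\Pi)\le M(\Pi)+n\log2. \tag{2}$$

### 2.2 Combining Partial Assignments

Let $y\circ y'$ agree with $y$ on the variables that $y$ sets, and with $y'$ elsewhere. This operation is associative. A *cell* is an edge $ij$ together with values $(a,b)$ for its endpoints. A partial assignment *touches* the cell if it sets at least one endpoint and agrees with $(a,b)$ on every endpoint that it sets.

For $\mu\in\mathbb L$ and $\xi\in(0,\frac12)$, let $y[\mu,\xi]$ set $x_j=b$ whenever $\mu_j(b)>1-\xi$.

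**Lemma 1.** *(a) If $y^1\circ\dots\circ y^r$ touches a cell, then so does the first $y^s$ that sets one of its endpoints. (b) The set of $\xi$ for which $y[\mu,\xi]$ touches the cell $(a,b)$ of $ij$ has length at most $\mu_{ij}(a,b)$.*

*Proof.* For (a), the composite agrees with this $y^s$ on each endpoint that $y^s$ sets. For (b), put $u=\mu_i(\bar a)$ and $v=\mu_j(\bar b)$. Touching requires $\min(u,v)<\xi\le1-\max(u,v)$. This interval has length $(1-u-v)^+\le\mu_{ij}(a,b)$. ∎

## 3 METHODS TO SELECT VARIABLES, AND WHEN THEY SUCCEED

Let $B$ be a function on partial assignments that does not increase when more variables are set. Both $M$ and $\tilde A$ have this property. The *drops* at $z$ are
$$d_{i,a}(z)=B(z)-B(z,x_i=a)\ge0 .$$
We consider two rules. Each uses at most $2n$ evaluations of $B$ per split and may break ties arbitrarily.

**Greedy rule.** Grow the tree level by level, to depth $t$ or until no free variable remains. At each node choose the variable with the largest one-step gain. This is $\min_ad_{i,a}$ for the LP, and $-\log\sum_ae^{-d_{i,a}}$ for TRW. The latter is the criterion of Weller and Domke, applied here separately in each branch.

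**Ratio rule.** Among the leaves that have a free variable, take one with the largest $B$. Split it on the variable minimizing
$$\alpha_i=\inf\{\alpha>0: e^{-\alpha d_{i,0}}+e^{-\alpha d_{i,1}}\le1\}.$$
Repeat until the budget is spent or the tree is complete.

The following property makes both rules competitive.

**Definition 2.** Let $C\ge1$ and $\Delta\ge0$. We call $B$ *$(C,\Delta)$-subadditive* if the following holds at every $z$ with $B(z)$ finite. There is an extension $y^0$ of $z$ and, for every $i$ free in $y^0$ and every $a$, a partial assignment $y^{i,a}$ that sets $x_i=a$, such that
$$B(z)-B\big(y^0\circ y^{i_1,a_1}\circ\dots\circ y^{i_r,a_r}\big)\le\Delta+C\sum_{s=1}^rd_{i_s,a_s}(z) \tag{3}$$
for every sequence of $r\ge0$ such pairs.

For the rest of this section, fix such a $B$ and a benchmark tree $\Pi$ with $L\ge2$ leaves and depth $k$. Define the *excess*
$$G(z)=B(z)-\max_{\text{leaves }\ell\text{ of }\Pi}B(\ell)-\Delta .$$

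**Lemma 3.** *If $G(z)>0$, then at $z$:*

*(a) some free variable has $\min_ad_{i,a}\ge G(z)/(Ck)$;*

*(b) some free variable has $\sum_ae^{-\alpha d_{i,a}}\le1$, where $\alpha=C\log L/G(z)$.*

*Proof.* Walk down $\Pi$ while maintaining a partial assignment $y$, initially $y^0$. At a node split on $i$, follow $y_i$ if $y$ sets $i$. Otherwise *choose* a value $a$, replace $y$ by $y\circ y^{i,a}$, and follow $a$. On reaching a leaf $\ell$, the assignment $y$ extends $\ell$, so $B(y)\le B(\ell)$. By (3), the drops of the chosen pairs sum to at least $G(z)/C$. In particular, every walk makes at least one choice.

For (a), always choose the value with the smaller drop. There are at most $k$ choices.

For (b), suppose the sum exceeds 1 for every variable free in $y^0$. Choose $a$ with probability proportional to $e^{-\alpha d_{i,a}}$. Each walk then has probability less than $e^{-\alpha G(z)/C}=1/L$. Different walks end at different leaves, so there are at most $L$ walks, a contradiction. ∎

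**Lemma 4.** *(a) Suppose a tree is grown to depth $t$ using splits that maximize $\min_ad_{i,a}$ up to an additive $\sigma$. Then all its leaves have $G\le e^{-t/(Ck)}G(\emptyset)^++t\sigma$.*

*(b) Let $\epsilon\in(0,1)$. Within $nL^{C\log(1/\epsilon)}$ splits of the ratio rule, all leaves have $G\le\epsilon G(\emptyset)^+$.*

*Proof.* By Lemma 3, a node without free variables has $G\le0$.

(a) By Lemma 3(a), each child $z'$ of $z$ satisfies $G(z')^+\le(1-\frac1{Ck})G(z)^++\sigma$. Iterate this inequality.

(b) Call $z$ *heavy* if $G(z)>\epsilon G(\emptyset)^+$. Ancestors of heavy nodes are heavy, and the rule splits a heavy leaf whenever one exists. Put $p=C\log L$. If a heavy node $z$ is split on $i$, then Lemma 3(b) and the choice of $i$ give
$$\sum_a\big((G(z)-d_{i,a})^+\big)^p\le G(z)^p\sum_ae^{-p\,d_{i,a}/G(z)}\le G(z)^p .$$
Hence the sum of $G^p$ over the heavy nodes at any one depth is at most $(G(\emptyset)^+)^p$. There are therefore fewer than $\epsilon^{-p}=L^{C\log(1/\epsilon)}$ heavy nodes at each of the depths $0,\dots,n-1$. ∎

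## 4 NEW RESULTS FOR THE LP RELAXATION

The following lemma is the only place in this section where we use the structure of binary pairwise models.

**Lemma 5.** *$M$ is $(2,0)$-subadditive. Moreover, every collection of pairs has an ordering for which (3) holds with $C=1$ and $\Delta=0$.*

*Proof.* Pass to the clamped model, so that $z=\emptyset$, and let $\tau$ be an optimal point. LP duality gives reduced costs $\pi\ge0$ with
$$M(\emptyset)-\theta\cdot\mu=\pi\cdot\mu\qquad\text{for all }\mu\in\mathbb L,$$
where forbidden cells have $\pi=\infty$. In particular, $\pi$ vanishes on the support of $\tau$.

Let $y^0$ set the variables on which $\tau$ is integral, to their values under $\tau$. Let $U$ be the remaining variables. For a partial assignment $y$ on $U$, let $q_j^y$ be the point mass at $y_j$ if $y$ sets $j$, and the uniform distribution otherwise. Define
$$f(y)=\sum_{ij\in E,\ i,j\in U}\ \sum_{a,b}\pi_{ij}(a,b)\,\big(q_i^y(a)+q_j^y(b)-1\big)^+ .$$

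*Step 1: $M(\emptyset)-M(y^0\circ y)\le f(y)$.* We construct $\nu\in\mathbb L(y^0\circ y)$ with singleton marginals $q^y$ on $U$. On an edge with a set endpoint, use the product distribution. On any other edge, the support of $\tau_{ij}$ meets both rows and both columns, so it contains one of the two diagonals. Use the uniform distribution on that diagonal.

The support of $\nu$ can leave that of $\tau$ only on edges inside $U$ that have a set endpoint. On those edges, $\nu_{ij}(a,b)=(q_i^y(a)+q_j^y(b)-1)^+$. Thus $\pi\cdot\nu=f(y)$.

*Step 2: for $v\in U$ and $c\in\{0,1\}$, some $y^{v,c}$ that sets $x_v=c$ has $f(y^{v,c})\le d_{v,c}$.* We may assume the drop is finite. Let $\mu$ be optimal subject to $x_v=c$. Take $\xi$ uniform on $(0,\frac12)$ and let $y$ be the restriction of $y[\mu,\xi]$ to $U$. Then $q_j^y(b)=\psi_\xi(\mu_j(b))$, where
$$\psi_\xi(u)=\tfrac12\big(\mathbf 1[u>1-\xi]+\mathbf 1[u\ge\xi]\big).$$
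This function is nondecreasing in $u$ and has expectation $u$. Hence
$$\mathbb E\big(q_i^y(a)-q_j^y(\bar b)\big)^+=\big(\mu_i(a)-\mu_j(\bar b)\big)^+\le\mu_{ij}(a,b).$$
So $\mathbb Ef(y)\le\pi\cdot\mu=d_{v,c}$, and some $\xi$ gives the claim.

*Step 3: composing $y^1,\dots,y^r$.* Fix a cell. Its multiplier in $f(y)$ is 0 unless $y$ touches it. In that case the multiplier is $\frac12$ or 1, according as $y$ sets one endpoint or both. Lemma 1(a) therefore gives $f(y^1\circ\dots\circ y^r)\le2\sum_sf(y^s)$, which proves the first statement.

Now compose in a uniformly random order. We claim that the expected multiplier is at most the sum of the individual multipliers. This is clear if that sum is 0 or at least 1. Otherwise exactly one $y^s$ touches the cell, and it sets one endpoint. If none of the others sets an endpoint, the composite has multiplier $\frac12$. If one does, the composite can touch the cell only when $y^s$ precedes it, which has probability $\frac12$. Summing over cells proves the second statement. ∎

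**Theorem 6.** *For every binary pairwise model, the two rules applied to $M$ satisfy the following.*

*(a) If $\Pi$ clamps a fixed set of $k$ variables, the greedy tree $\Gamma$ of depth $t$ has $g_M(\Gamma)\ge(1-e^{-t/k})\,g_M(\Pi)$.*

*(b) If $\Pi$ is any tree of depth $k$, the same $\Gamma$ has $g_M(\Gamma)\ge(1-e^{-t/(2k)})\,g_M(\Pi)$.*

*(c) If $\Pi$ is any tree with $L$ leaves and $\epsilon\in(0,1)$, the ratio rule reaches $g_M(\Gamma)\ge(1-\epsilon)\,g_M(\Pi)$ within $nL^{2\log(1/\epsilon)}$ splits.*

*Proof.* Parts (b) and (c) follow from Lemmas 4 and 5, since $\sigma=0$ and $G(\emptyset)=g_M(\Pi)$.

For (a), let $S$ be the set and consider a node $z$ with $G(z)>0$. For each $i\in S$ that is free in $y^0$, take the value with the smaller drop, and compose in the order supplied by Lemma 5. The result sets all of $S$, so it extends a leaf of $\Pi$. Thus $G(z)$ is at most the sum of these drops. This is the conclusion of Lemma 3(a) with $C=1$, which is all that Lemma 4(a) uses. ∎

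**Corollary 7.** *Suppose the finite potentials are integers, and let $\mathrm{gap}=M(\emptyset)-\max_x\theta(x)$. If a tree with $L$ leaves closes the gap, then the ratio rule closes it within $nL^{2\log(2\,\mathrm{gap}+1)}$ splits.*

*Proof.* Step 1 above, with $y$ empty, produces a half-integral optimum. So every finite $M(z)$ lies in $\frac12\mathbb Z$. If $\mathrm{gap}>0$, Theorem 6(c) with $\epsilon=1/(2\,\mathrm{gap}+1)$ leaves a gap below $\frac12$, which must be zero. ∎

The variables found in Lemma 3 lie in $U$, so it suffices to probe fractional variables, as solvers do. The widely used product score $d_{i,0}d_{i,1}$ also satisfies Theorem 6(c) against trees of depth $k$, with $L$ replaced by $2^k$. Indeed, its chosen variable has $\sqrt{d_{i,0}d_{i,1}}\ge G(z)/(2k)$, and the elementary inequality $2^{-u}+2^{-1/u}\le1$ for $u>0$ then gives the inequality of Lemma 3(b).

By (2), the tree in Theorem 6(c) already has TRW gain at least $(1-\epsilon)g(\Pi)-n\log2$. This gives up the entire entropy term, which we next recover.

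## 5 NEW RESULTS FOR THE TRW BOUND

For $\kappa\in(0,\frac14]$, define the *damped* bound $\hat A$ in the same way as $\tilde A$, but using the weights
$$\hat{\mathcal R}=\big\{(1-2\kappa)\rho+\kappa\mathbf 1/|E|:\ \rho\in\mathcal R\big\}.$$
These weights use the empty forest with probability $\kappa$, and a single uniformly random edge with probability $\kappa$. The empty forest makes the objective strongly concave in the singleton marginals. As a result, a clamp that moves many marginals must have a large drop.

Since $0\le I\le\log2$, every difference $\hat A(z)-\tilde A(z)$ lies in $[-\kappa\log2,\ 2\kappa(n-1)\log2]$. The gain $\hat g$ for the damped bound therefore satisfies
$$|\hat g(\Pi)-g(\Pi)|\le2\kappa n\qquad\text{for every }\Pi. \tag{4}$$

In our main theorem, $\hat A$ is used only to build the tree. All gains refer to the original bound.

**Theorem 8.** *For each $\epsilon\in(0,\frac12]$ there is $c=O(\epsilon^{-3}\log^3(1/\epsilon))$ with the following property. Take any binary pairwise model and any $\mathcal R$, and apply the rules of §3 to $\hat A$ with $\kappa=\epsilon/16$. Then*
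$$g(\Gamma)\ \ge\ (1-\epsilon)\,g(\Pi)-\epsilon n$$
*in each of the following cases:*

*(a) $\Pi$ is any tree of depth $k$, and $\Gamma$ is the greedy tree of depth $\lceil ck\rceil$;*

*(b) $\Pi$ is any tree with $L$ leaves, and $\Gamma$ results from $\lceil nL^c\rceil$ splits of the ratio rule.*

To prove this, we show that $\hat A$ is subadditive. The half-integral structure used in §4 is no longer available. We instead separate the cells of very small conditional probability, which can be arbitrarily expensive, from the others, which strong concavity controls.

### 5.1 The Objective Around Its Optimum

Fix a node and pass to its clamped model, which has at most $n$ variables. Since $F_\rho(\mu)$ is concave in $\mu$ and linear in $\rho$, it has a saddle point $(\tau,\rho)$ with $\rho\in\hat{\mathcal R}$.

Choose a root in each component of each forest, and direct the edges away from it. Let $\rho_j$ be the probability that $j$ is a root, and $\rho_{i\to j}$ the probability that $i$ is its parent. Then
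$$\rho_j\ge\kappa,\qquad\rho_j+\sum_i\rho_{i\to j}=1,\qquad\rho_{i\to j}+\rho_{j\to i}=\rho_{ij}>0,$$
$$F_\rho(\mu)=\theta\cdot\mu+\sum_j\rho_jH(\mu_j)+\sum_{i\to j}\rho_{i\to j}\big(H(\mu_{ij})-H(\mu_i)\big).$$

All entries of $\tau$ are positive. To see this, move from $\tau$ toward the uniform point. Every term above is concave, so its initial slope is greater than $-\infty$. A zero in some $\tau_j$ would give one term slope $+\infty$. If all the $\tau_j$ are positive, so would a zero in some $\tau_{ij}$.

The gradient of $F_\rho$ along $\mathbb L$ therefore vanishes at $\tau$, and
$$D(\mu):=F_\rho(\tau)-F_\rho(\mu)=\sum_j\rho_j\,\mathrm{KL}(\mu_j\|\tau_j)+\sum_{i\to j}\rho_{i\to j}K_{i\to j}(\mu), \tag{5}$$
where
$$K_{i\to j}(\mu)=\sum_a\mu_i(a)\,\mathrm{KL}\big(\mu_{j|i}(\cdot|a)\,\|\,\tau_{j|i}(\cdot|a)\big).$$
If $\mu$ maximizes $F_\rho$ subject to $x_v=a$, then $F_\rho(\mu)\ge\hat A(x_v=a)$. Hence
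$$D(\mu)\le d_{v,a}. \tag{6}$$

We note in passing that making $v$ a root in every forest gives $\rho_v=1$. Then (5) and (6) yield $e^{-d_{v,a}}\le\tau_v(a)$. This proves (1) for $\hat A$, and letting $\kappa\to0$ proves it for $\tilde A$.

Define
$$\delta_j(\mu)=\mu_j(1)-\tau_j(1),\qquad\lambda_{i\to j}=\tau_{j|i}(1|1)-\tau_{j|i}(1|0),\qquad\omega_i=1+\sum_j\rho_{i\to j}\lambda_{i\to j}^2 .$$
Then $\sum_i\omega_i\le2n$, and
$$\sum_a\mu_i(a)\big(\mu_{j|i}(1|a)-\tau_{j|i}(1|a)\big)=\delta_j-\lambda_{i\to j}\delta_i. \tag{7}$$
The inequalities of Pinsker and Jensen give $\mathrm{KL}(\mu_j\|\tau_j)\ge2\delta_j^2$ and $K_{i\to j}\ge2(\delta_j-\lambda_{i\to j}\delta_i)^2$. The latter implies $\lambda_{i\to j}^2\delta_i^2\le2\delta_j^2+K_{i\to j}$. Consequently,
$$\sum_j\delta_j^2\le\frac{D(\mu)}{2\kappa},\qquad\sum_i\omega_i\delta_i^2\le3\sum_j\delta_j^2+\sum_{i\to j}\rho_{i\to j}K_{i\to j}\le\frac{3D(\mu)}{2\kappa}. \tag{8}$$

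### 5.2 The Cost of a Partial Assignment

Fix $\eta\in(0,\frac1{10}]$, and put $\zeta=\eta^4$ and $\Lambda=1+\log(1/\zeta)$. Call the cell $(a,b)$ *rare* for the arc $i\to j$ if $\tau_{j|i}(b|a)<\zeta$. Each arc has at most one rare cell for each $a$. For a partial assignment $y$, define
$$R(y)=\sum_{i\to j}\ \sum_{\substack{(a,b)\text{ rare and}\\ \text{touched by }y}}\rho_{i\to j}\log\frac1{\tau_{j|i}(b|a)},\qquad Q(y)=\sum_{j\text{ set by }y}\omega_j\big(1-\tau_j(y_j)\big)^2,$$
and let $\Phi(y)=R(y)+\frac{3\Lambda}{4\eta}Q(y)$.

**Lemma 9.** *If $\tau_j(y_j)\ge\zeta$ for every $j$ set by $y$, then $\hat A(\emptyset)-\hat A(y)\le\Phi(y)+7\Lambda\eta n$.*

*Proof.* Let $E_y$ be the set of edges with a set endpoint. Define $\nu\in\mathbb L(y)$ to equal $\tau$ on free variables and on edges outside $E_y$, and to be a product distribution on each edge of $E_y$. Write $\delta_j=\delta_j(\nu)$, so that $Q(y)=\sum_j\omega_j\delta_j^2$.

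For every $\rho'\in\hat{\mathcal R}$, the saddle point property gives $\sum_e(\rho_e-\rho'_e)I(\tau_e)\ge0$. Therefore
$$F_{\rho'}(\nu)-F_\rho(\nu)=\sum_{e\notin E_y}(\rho_e-\rho_e')I(\tau_e)\ge-\sum_{e\in E_y}\rho_eI(\tau_e),$$
and so
$$\hat A(\emptyset)-\hat A(y)\le D(\nu)+\sum_{e\in E_y}\rho_eI(\tau_e). \tag{9}$$

We use two scalar inequalities. For $p,u,v\in[0,1]$ and $r\in[\zeta,1]$,
$$p\log(p/r)\le\Lambda(p-r)^+,\qquad|h(u)-h(v)|\le\Lambda|u-v|+\zeta .$$
The first holds because its left side is nonpositive for $p\le r$ and has derivative at most $\Lambda$. The second follows from Fano's inequality, $|h(u)-h(v)|\le h(|u-v|)$, together with $h(s)\le s\log(1/\zeta)+\log(1+\zeta)$.

The first inequality gives $\mathrm{KL}(\nu_j\|\tau_j)\le\Lambda|\delta_j|$. Arcs outside $E_y$ contribute nothing to $D(\nu)$. Consider an arc $i\to j$ in $E_y$, and write $\lambda=\lambda_{i\to j}$. Only touched cells have positive mass under $\nu$. Each rare one contributes at most $\log(1/\tau_{j|i}(b|a))$ to $K_{i\to j}(\nu)$. The other cells together contribute at most
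$$\Lambda\sum_a\nu_i(a)\,\big|\nu_j(1)-\tau_{j|i}(1|a)\big|=\Lambda|\delta_j-\lambda\delta_i| .$$
The equality follows from (7): if $i$ is set there is only one term, and if $j$ is set the differences have the same sign.

It remains to bound the mutual information. If $j$ is set, then $I(\tau_{ij})\le H(\tau_j)\le\Lambda|\delta_j|+\zeta$. If $i$ is set, then
$$I(\tau_{ij})=\sum_a\tau_i(a)\big[h(\tau_j(1))-h(\tau_{j|i}(1|a))\big]\le2\Lambda|\lambda|\,\tau_i(0)\tau_i(1)+\zeta\le2\Lambda|\lambda\delta_i|+\zeta .$$

Thus the right side of (9) is at most
$$R(y)+\zeta n+3\Lambda\Big(\sum_j|\delta_j|+\sum_{i\to j}\rho_{i\to j}|\lambda_{i\to j}\delta_i|\Big).$$
Applying $|s|\le\eta+s^2/(4\eta)$ bounds the expression in parentheses by $2\eta n+Q(y)/(4\eta)$. Since $\zeta\le\Lambda\eta$, the result follows. ∎

### 5.3 Subadditivity and the Main Theorem

**Lemma 10.** *The damped bound $\hat A$ is $\big(5\Lambda/(\kappa\eta),\ 32\Lambda\eta n\big)$-subadditive.*

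*Proof.* We first round the nearly deterministic variables, paying for this only once.

*The base assignment.* Take $\xi$ uniform on $[3\eta,4\eta]$. A rare cell with conditional probability $r$ has $\tau_{ij}(a,b)\le r<\zeta$. By Lemma 1(b),
$$\mathbb ER(y[\tau,\xi])\le\frac{2n\,\zeta\log(1/\zeta)}{\eta}\le\Lambda\eta n .$$
Fix a $\xi$ achieving this bound, and let $y^0=y[\tau,\xi]$. Since $Q(y^0)\le2n(4\eta)^2$, we have $\Phi(y^0)\le25\Lambda\eta n$.

Let $U$ be the variables free in $y^0$. Every $j\in U$ has $\tau_j(0),\tau_j(1)\ge3\eta$, so Lemma 9 applies to every extension of $y^0$. Define $R_U$, $Q_U$ and $\Phi_U$ by keeping only the variables in $U$ and the arcs with both ends in $U$. On any other arc, $y^0$ sets an endpoint. Lemma 1(a) thus gives
$$\Phi(y^0\circ y^1\circ\dots\circ y^r)\le\Phi(y^0)+\sum_{s=1}^r\Phi_U(y^s).$$
It now suffices to find, for each $v\in U$ and each value $c$, an assignment that sets $x_v=c$ and has $\Phi_U\le5\Lambda d_{v,c}/(\kappa\eta)$.

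*The assignment for one clamp.* By (6), some $\mu\in\mathbb L(x_v=c)$ has $D:=D(\mu)\le d_{v,c}$. Let $y=y[\mu,\xi]$, with $\xi$ now uniform on $(0,\eta)$. This always sets $x_v=c$. Write $\delta_j=\delta_j(\mu)$.

If $y$ sets $j\in U$ to $b$, then $\mu_j(\bar b)<\eta\le\tau_j(\bar b)/3$, so $\tau_j(\bar b)\le\frac32|\delta_j|$. By (8),
$$\frac{3\Lambda}{4\eta}Q_U(y)\le\frac{3\Lambda}{4\eta}\cdot\frac94\cdot\frac{3D}{2\kappa}\le\frac{3\Lambda D}{\kappa\eta}.$$

Next consider a rare cell $(a,b)$ of an arc $i\to j$ inside $U$. Cells with $\mu_i(a)=0$ are never touched, so assume $\mu_i(a)>0$. Put $r=\tau_{j|i}(b|a)$ and $p=\mu_{j|i}(b|a)$. By Lemma 1(b), the cell contributes at most
$$\eta^{-1}\rho_{i\to j}\,\mu_i(a)\,p\log(1/r) \tag{10}$$
to $\mathbb ER_U(y)$. There are two cases.

*Case $p\ge\sqrt r$.* Since $\log(1/r)\ge4$,
$$\mathrm{KL}\big(\mu_{j|i}(\cdot|a)\,\|\,\tau_{j|i}(\cdot|a)\big)\ge p\log(p/r)-p\ge\tfrac14p\log(1/r).$$
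By (5), these cells together contribute at most $4D/\eta$.

*Case $p<\sqrt r$.* The function $\sqrt r\log(1/r)$ is increasing on $(0,\zeta)$, so (10) is at most $\Lambda\eta\rho_{i\to j}$. If the cell is touched for any $\xi<\eta$, then $\mu_j(\bar b)<\eta$ or $\mu_i(\bar a)<\eta$. The latter implies $\mu_j(b)<\eta+p<2\eta$. Since $j\in U$, either possibility gives $|\delta_j|\ge\eta$. The arcs entering $j$ have total weight at most 1, and each has at most two rare cells. By (8), these cells together contribute at most
$$2\Lambda\eta\sum_j\frac{\delta_j^2}{\eta^2}\le\frac{\Lambda D}{\kappa\eta}.$$

Adding the three bounds and using $\Lambda\ge4$ gives $\mathbb E\Phi_U(y)\le5\Lambda D/(\kappa\eta)$. Some $\xi$ therefore gives the required assignment. ∎

*Proof of Theorem 8.* The case of a single leaf follows from (1), so assume $L\ge2$. Choose $\eta$ so that $32\Lambda\eta=\epsilon/4$. Lemma 10 then gives $\Delta=\epsilon n/4$ and $C=O(\epsilon^{-2}\log^2(1/\epsilon))$, with $C\ge100$. Set $c=8C\epsilon^{-1}\log(1/\epsilon)$.

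Suppose a tree $\Gamma'$ has $N$ leaves, all with $G\le\epsilon G(\emptyset)^++s$. Every leaf $\ell$ of $\Pi$ has $\hat A(\ell)\le\hat A(\Pi)$, so every leaf of $\Gamma'$ satisfies
$$\hat A\le(1-\epsilon)\hat A(\Pi)+\epsilon\hat A(\emptyset)+\Delta+s .$$
Summing over leaves and using (4) twice gives
$$g(\Gamma')\ge(1-\epsilon)g(\Pi)-\epsilon n/2-s-\log N. \tag{11}$$
By (1), this lower bound persists as the tree grows.

(a) The one-step TRW gain lies between $\min_ad_{i,a}-\log2$ and $\min_ad_{i,a}$. Lemma 4(a) thus applies with $\sigma=\log2$. At depth $t=\lceil Ck\log(1/\epsilon)\rceil$ we obtain (11) with $s+\log N\le2t$. If $2t\le\epsilon n/2$, we are done. Otherwise $n<4t/\epsilon\le ck$, so $\Gamma$ clamps every variable and has the maximum possible gain.

(b) Put $P=C\log(1/\epsilon)\log L$, so that $P\ge\log(8/\epsilon)$. Lemma 4(b) gives (11) with $s=0$ and
$$\log N\le\log(2n)+P\le\epsilon n/4+\log(8/\epsilon)+P\le\epsilon n/4+2P .$$
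If $2P\le\epsilon n/4$, we are done. Otherwise $2^n\le e^{8P/\epsilon}=L^c$, so the budget suffices to complete the tree. ∎

Exact evaluations are not needed. Suppose each computed value lies in $[\hat A(z),\hat A(z)+\epsilon']$, and let $B(z)$ be that value plus $2\epsilon'(n-|z|)$. The drops of $B$ are at least those of $\hat A$, and $\hat A\le B\le\hat A+3\epsilon'n$. Hence $B$ is $(C,\Delta+3\epsilon'n)$-subadditive, and running the rules on $B$ costs at most a further $6\epsilon'n$. Minimizing $\alpha_i$ only to within a factor of 2 doubles the exponent. For fixed $\epsilon$, the procedure therefore takes time polynomial in $L$ and the input length.

## 6 LIMITS ON VARIABLE SELECTION

### 6.1 Gains That a Single Clamp Cannot See

In this section we also allow variables with three labels. Splitting such a variable creates three children, and (2) holds with $\log3$ in place of $\log2$.

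Take any graph whose vertices are binary variables, called *hubs*. Let $e(z)$ be the number of its edges that have both ends set by $z$.

**Lemma 11.** *For each $m\ge1$, one can add at most $12m$ variables per edge to obtain a pairwise model with*
$$\frac m{25}\,e(z)\ \le\ B(\emptyset)-B(z)\ \le\ m\,e(z)+3|z|\qquad\text{for all }z. \tag{12}$$
*This can be done (a) with binary variables and $B=\tilde A$ for fixed tree weights, or (b) with at most three labels and $B=M$.*

*Proof.* For each edge $uv$ and each $(a,b)\in\{0,1\}^2$, attach $m$ gadgets with private variables. Call a gadget *active* if $z$ sets $(x_u,x_v)=(a,b)$. There are $m\,e(z)$ active gadgets. A *penalty* on an event subtracts 1 from the score when it occurs.

(a) A gadget consists of a child $i$ of $u$ and a child $j$ of $v$. Let $P(x_i=1\mid x_u)$ be $\frac35$ if $x_u=a$ and $\frac15$ otherwise. Define $P(x_j\mid x_v)$ likewise, using $b$. The edge potentials are the logarithms of these probabilities, and each hub has constant potential $-\log2$. Penalize $x_i=x_j=1$. Give weight 1 to the edges from hubs to children, and weight 0 to the edges $ij$.

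Then $-F_\rho$ is a sum of nonnegative terms: the divergence of each hub from uniform, the conditional divergence of each child from $P$, and the masses $\mu_{ij}(1,1)$. In an active gadget, put $s=\mu_i(1)+\mu_j(1)$. By Pinsker's inequality, the gadget costs at least $(\frac65-s)^2+(s-1)^+\ge\frac1{25}$.

For the other direction, make the free hubs uniform, let the free children follow $P$, and take $\mu_{ij}(1,1)=(s-1)^+$. A gadget with free children costs $\frac15$ if it is active. If it is not active, then $s\le\frac35+\frac25$ and it costs nothing. Each set variable accounts for at most $\log5+1<3$ in further cost. In particular $\tilde A(\emptyset)=0$, and (12) follows.

(b) A gadget has a variable $w\in\{1,2,3\}$ and binary variables $s,s'$. Penalize the five events
$$(w=1,x_u=a),\quad(w=2,x_v=b),\quad(w=3,s=0),\quad(w=3,s'=0),\quad(s=s'=1).$$
With $q=\mu_w(3)$, an active gadget costs at least $1-q+(2q-1)^+\ge\frac12$. For the upper bound, again make the free hubs uniform. Choosing $w=1$ and $s=s'=0$ costs at most 1. If $\mu_u(a)\le\frac12$, zero cost is attained with $\mu_w=(\frac12,0,\frac12)$ and uniform $s,s'$. The case $\mu_v(b)\le\frac12$ is symmetric. A gadget with a set private variable costs at most 3 under product edge marginals. ∎

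The zero weights in (a) are inessential. Joining the hubs by a path of edges with zero potential and weight 1 makes the forest a spanning tree and preserves (12). By continuity, all weights can then be made positive with arbitrarily small effect.

**Proposition 12.** *For every $m$ there is a binary model with $n=11m+2$ in which two clamps have TRW gain at least $m/25-\log4$, while undamped greedy selection to any depth $t\le m$ gains at most $33t$.*

*Proof.* Apply Lemma 11(a) to a single edge. Clamping its two hubs gives the stated gain, while every single drop is at most 3.

Add $m$ disjoint triangles with tree weights 0, constant singleton potentials $-\log2$, and score $-10$ on each edge whose ends agree. A free triangle contributes 0 to $\tilde A$. Clamping one of its variables to either value gives a drop of at least 10, and its total drop never exceeds $30+3\log2<33$. While a free triangle remains, greedy selection therefore clamps only triangle variables. Every leaf at depth $t\le m$ has total drop at most $33t$. ∎

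This holds whether or not all branches must use the same variable. Thus the small margin observed by Weller and Domke does not persist in the worst case.

### 6.2 Hardness

Let $g^*(L)$ be the largest TRW gain of a tree with at most $L$ leaves. A *selector* takes a model, its tree weights and an integer $L$. It outputs a clamping tree $\Gamma$ in time polynomial in $L$ and the input length.

The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some $\beta>0$, no randomized algorithm running in time $O(2^{\beta N})$ distinguishes satisfiable 3-CNF formulas, with $N$ variables and $O(N)$ clauses, from those in which every assignment violates a $\beta$ fraction of the clauses. Chalermsook et al. (2017) proved that, under this hypothesis, neither of the following can be done on $N$-vertex graphs in time $T(k)N^{O(1)}$, for any computable $T$ and any constant $c\ge1$:

- approximate within a factor $c$ the largest number of edges spanned by $k$ vertices;
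- distinguish graphs with a dominating set of size $k$ from graphs with none of size at most $ck$.

**Theorem 13.** *Assume Gap-ETH, and fix $\gamma\in(0,1)$. No selector guarantees any one of the following:*

*(a) $g(\Gamma)\ge\gamma\,g^*(L)-n^{1-\gamma}$ for all binary pairwise models;*

*(b) $g(\Gamma)\ge\gamma\,g^*(L)-n$ for all pairwise models with at most three labels;*

*(c) $g(\Gamma)\ge g^*(L)-n$ for all binary pairwise models.*

*Proof.* Take a graph on $N$ vertices, with $N$ large, and $k\le N$. Put $r=\lceil(\log_2N)/k\rceil$ and $L=2^{kr}$, so that $N\le L\le2^kN$. We build models of size $N^{O(1)}$. On these, a selector runs in time $L^c=2^{O(k)}N^{O(1)}$ for some constant $c\ge1$. Its tree has at most $L^c$ leaves, and hence a leaf $z$ with
$$|z|\le ckr\le2cN .$$
The gain of the tree is at most the total drop at this leaf.

In (a), round the potentials so finely that all gains change by less than 1. In (b) and (c), multiply them by $4n$ before calling the selector. By (2), the guarantee then holds for $g_M$ in the unscaled model, with additive loss at most $(1+2\log3)/4<1$.

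*(a) and (b).* Let $\mathrm{OPT}\ge1$ be the largest number of edges spanned by $k$ vertices. Create $r$ hubs for each vertex, joining two hubs when their vertices are adjacent. Apply Lemma 11 with $m=N^{\lceil5/\gamma\rceil}$. Then $n\le7mN^4$, so $n^{1-\gamma}=o(m)$.

Clamping the $kr$ hubs of an optimal set gains at least $mr^2\,\mathrm{OPT}/25-kr$. The guarantee and (12) imply
$$e(z)\ge\gamma r^2\,\mathrm{OPT}/25-o(1)\ge\gamma r^2\,\mathrm{OPT}/50 .$$
Let $w_v$ be the number of hubs of $v$ set by $z$, divided by $cr$, and let $J$ be the adjacency matrix. Then $w\in[0,1]^N$, $\sum_vw_v\le k$, and $w^\top Jw=2e(z)/(cr)^2$.

Let $S$ index the $k$ largest entries of $Jw$, and $S'$ the $k$ largest entries of $J\mathbf 1_S$. Then $\mathbf 1_S^\top J\mathbf 1_{S'}\ge w^\top Jw$, so $S\cup S'$ spans at least $\gamma\,\mathrm{OPT}/(50c^2)$ edges. By averaging, some $k$-subset of $S\cup S'$ keeps a sixth of them. We find it by trying at most $4^k$ subsets. This constant-factor approximation contradicts Gap-ETH.

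*(c).* Use $r$ disjoint copies of the graph as hubs. For each vertex $v$ of each copy, add $m=N^3$ gadgets. A gadget has a binary variable $w$, and a binary variable $s_u$ for every $u$ in the closed neighborhood of $v$. Penalize $w=1$ and, for each such $u$, the events
$$(x_u=1,w=0),\qquad(x_u=0,s_u=0),\qquad(s_u=1,w=0).$$
With $q=\mu_w(1)$ and $p=\mu_u(1)$ for any one of these $u$, the gadget costs at least
$$q+(p-q)^++(1-p-q)^+\ge\max(p,1-p).$$
Uniform singleton marginals permit cost $\frac12$, and taking $w$ and all $s_u$ equal to 1 costs 1. So a gadget with free private variables costs 1 if one of its hubs is set, and $\frac12$ otherwise. No gadget costs more than $4N$. If $\mathrm{dom}(z)$ counts the vertices dominated by set hubs, over all copies, then
$$\tfrac m2\,\mathrm{dom}(z)\le M(\emptyset)-M(z)\le\tfrac m2\,\mathrm{dom}(z)+4N|z|. \tag{13}$$

If the graph has a dominating set of size $k$, clamping it in every copy gains $mNr/2$ with $L$ leaves. Since $4N|z|+1<m/2$, the guarantee forces $\mathrm{dom}(z)=Nr$. The hubs set by $z$ in some copy then form a dominating set of size at most $ck$. Testing for such a set distinguishes the two cases, contradicting Gap-ETH. ∎

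The last gadget works for any set system, with one hub per set and $m$ gadgets per element. By (13) with $m$ large, any branch of a depth-$k$ tree that approximates the best LP gain from $k$ variables also approximates maximum $k$-coverage, with essentially the same ratio. Feige (1998) proved that any constant ratio above $1-1/e$ is NP-hard for that problem. So, unless P = NP, no rule using polynomial time per node improves the constant in Theorem 6(a) at $t=k$.

## 7 CONCLUSION

In binary pairwise models, probing one variable at a time is enough to approach the gain of the best clamping tree with polynomial overhead. For the LP relaxation, this holds for existing rules and with small constants. For TRW it requires damping, and a nearly linear additive loss is unavoidable under Gap-ETH.

The exponent in Theorem 8 is large and has not been optimized. That theorem is informative when the best tree gains more than $\epsilon n$, as can happen with strong edges or highly connected variables. We have run no experiments, and we do not know whether similar guarantees hold when all branches must clamp the same variables.

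The analysis suggests the following for practice:

- Choose the next variable separately in each branch.
- With a budget on the number of leaves, split the leaf with the largest bound and rank variables by the ratio score.
- For TRW, probe with slightly damped tree weights, then evaluate the leaves with the original weights.
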